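# Lossless Batch Filtering for DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modi, Balaji, Zhu, Kamath and Tian [MBZ+26] add a filter to DP-SGD without changing its privacy bound, provided that the filter scores each sample on its own. This excludes filters that compare samples with one another, such as spectral defenses against poisoning. We remove the restriction. For every convex, downward-closed test on the weights of a batch, we replace the sum of clipped gradients by an aggregator with *exactly the same sensitivity*. It returns the plain sum when the batch passes. Otherwise its expectation is a weighted sum whose weights pass the test after halving. If deleting $k$ samples would make the batch pass, the squared weight losses of the other samples total at most $2k$. In dimension $d$, the aggregator solves $2(d+1)$ linear optimization problems over the test. The standard full-transcript privacy bounds for Poisson-subsampled DP-SGD and DP-FTRL carry over unchanged.

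For convex losses with a known bound on the second moment of the clean gradients, this gives large-batch DP-SGD an optimal, dimension-free poisoning error with no extra privacy noise. A variant protects arbitrarily large groups of samples according to the total weight that the test allows them. We also prove that spectral filtering cannot be free as a preprocessing step that ignores the learner.

## 1 Introduction

DP-SGD [BST14, ACG+16] reads its training data through one statistic: the sum $A(B)=\sum_{i\in B}g_i$ of the gradients in a batch $B$, each clipped to norm $C$. Standard privacy accounting uses one property of this statistic,

$$\|A(B\cup\{x\})-A(B)\|\le C\qquad\text{for every batch }B\text{ and sample }x.\tag{1}$$

Cleaning the data before summing endangers (1), because the arrival of $x$ can change which other samples survive.

Modi et al. [MBZ+26] identify a safe kind of cleaning. Their defense removes the samples with the largest *sample signatures*, which are scores computed from one sample and the privately trained model. Their privacy argument rests on the fact that such a rule sends neighboring datasets to neighboring datasets. They exclude rules based on aggregate statistics, such as the gradient covariance, which they suspect would destroy this property.

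### 1.1 Motivation

The excluded rules matter. In high dimension, poisoned samples can each look typical while jointly moving the mean, and spectral filters detect them through the covariance [DKK+16, TLM18, HKSO21]. Duplication is also a relation between samples. Both gradient space attacks that succeed against the defense of [MBZ+26] use hundreds of copies of a gradient.

The privacy risk is also real: deduplication and poisoning defenses have been used as side channels into training data [DSC+24]. Algorithms that are both private and robust exist, but they come with their own noise and their own accounting. We ask whether a filter that inspects the whole batch can be added to DP-SGD with the same noise, the same sampling rate and the same privacy bound.

### 1.2 Our contributions

We call a convex, downward-closed constraint on the weights of a batch a *batch test* (Definition 1). Examples include spectral bounds, bounds on higher moments, and quotas on duplicates.

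- **Every batch test can be enforced, up to a factor of two, at no privacy cost** (Theorem 1). Our aggregator satisfies (1) for every outcome of its randomness. Its expectation is a filtered sum whose weights pass the test after halving. Privacy bounds proved for the full transcript and arbitrary clipped gradients transfer whenever samples choose their batches independently (Corollary 1). This includes DP-FTRL, for which [MBZ+26] ask for a filtering framework.

- **Filtering can provably improve group privacy** (Theorem 2). For a variant of the aggregator, adding any group moves the output by at most $C$ times the largest total weight that the test allows that group. This variant is an integral. An unbiased estimate, using $2(d+1)$ optimizations, has the same bound up to a factor $\sqrt{\pi/2}$.

- **Dimension-free robustness needs no extra privacy noise** (Theorem 3). Suppose the clean losses are convex and $C$-Lipschitz on a domain of diameter $R$, their gradients have second moment at most $\nu^2I$ for a known $\nu$, and batches are large enough. Poisoning an $\eta$ fraction of the data then adds $7R\nu\sqrt\eta$, and a negligible term, to the usual error bound of DP-SGD.

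- **Preprocessing cannot achieve this** (Theorem 4). Consider any spectral filter for $n$ points in $\mathbb R^d$ that ignores the learner, where $10d\le n\le e^d$. For some Gaussian sum with large noise, it inflates the Rényi privacy parameter by a factor $\Omega(d/\log n)$. In particular, no spectral filter preserves neighbors when $d\gg\log n$, which confirms the suspicion of [MBZ+26].

### 1.3 Discussion

**Downward closure is necessary.** Suppose all gradients equal one vector of norm $C$, and a rule assigning weights in $[0,1]$ yields a sum satisfying (1). If the rule leaves $B$ untouched, then on any $S\subseteq B$ it keeps total weight at least $|B|-|B\setminus S|=|S|$. So it leaves $S$ untouched too. A test that is to be enforced losslessly for all gradients must therefore accept the subsets of the batches it accepts.

**Scope.** Our filter reweights the current batch and deletes nothing permanently. The test may depend on earlier outputs, but its thresholds must otherwise be public. The running time is polynomial for the spectral and quota tests, though too high for large networks. Hidden state analyses that need contractive updates do not transfer. We make no claim that the true privacy loss of a single sample decreases. We do not know whether the factor of two is optimal.

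### 1.4 Prior work

**Private and robust estimation.** Liu et al. [LKKO21] privatize each round of a spectral filter, using a number of samples that grows as $d^{3/2}$. Kothari, Manurangsi and Velingker [KMV22] stabilize convex relaxations by regularization. The exponential mechanism gives nearly optimal sample complexity for many problems [HKM22, HKMN23, AUZ23, CSS26]. These are separate mechanisms with separate privacy analyses. Stable filters are known for particular tests, such as pairwise distances [TCK+22] and leverage scores [BHS23], with constant or logarithmic losses. We know of no published aggregator that has dimension-free robustness and satisfies (1). Our spectral test is a packing program of the kind used in [CDG19], and filtering gradients during training follows [DKK+19].

**Lipschitz extension and selection.** Replacing a *scalar* sum by the value of a packing program is a technique from node privacy [KNRS13]. Raskhodnikova and Smith [RS16] show that general vector-valued functions on bounded-degree graphs need not have lossless extensions. For vector sums over examples shared by several users, [DSY23] lose logarithmic factors, and [GMM+25] treat the ownership structure as public.

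Our aggregator estimates the classical Steiner point of a convex body, a tool also used in convex body chasing [BKL+20]. The Lipschitz constant of this point in Hausdorff distance is $\Theta(\sqrt d)$ [PY89]. We show that for the changes caused by adding a sample, it loses nothing. Averaging the solutions of randomly perturbed linear programs appears in [BBT+20], and the smoothing identity we use appears in [FKM05]. Our lower bound adapts the fingerprinting method [BUV14, DSS+15].

## 2 Overview

### 2.1 Preliminaries

**Privacy.** Samples carry distinct identifiers, and two datasets are *neighboring* if one is the other with one sample added. An algorithm is $(\alpha,\rho)$-RDP if its output laws on neighboring datasets have Rényi divergence of order $\alpha$ at most $\rho$. It is $\mu$-GDP if these laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. An adaptive composition of $T$ Gaussian mechanisms, each with sensitivity $\Delta$ and noise $\mathcal N(0,s^2I)$, is $(\Delta\sqrt T/s)$-GDP [DRS22].

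**Frames.** Vector norms are Euclidean, matrix norms are operator norms, and $a_+=\max\{a,0\}$. We call $z_1,\dots,z_r\in\mathbb R^p$ a *frame* if $\frac1r\sum_l z_lz_l^\top=I$.

**Lemma 1.** *Let $p\ge2$. Let $z$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and let $y$ be uniform in the ball of that radius.*

*(a) For any frame and any reals $h_l$, we have $\|\frac1r\sum_l h_lz_l\|^2\le\frac1r\sum_l h_l^2$.*

*(b) For any Lipschitz $V:\mathbb R^p\to\mathbb R$, we have $\mathbb E[V(z)z]=\mathbb E[\nabla V(y)]$.*

*(c) For any unit vector $u$, the variable $a=\langle y,u\rangle$ is symmetric, has $\mathbb Ea^2\le1$, and has density at most $\frac12$.*

*Proof.* For (a), take the inner product with a unit vector $v$ and apply Cauchy–Schwarz, using $\frac1r\sum_l\langle z_l,v\rangle^2=1$. Part (b) is the divergence theorem: the outer normal is $z/\sqrt p$, and the ratio of surface area to volume is $\sqrt p$. In (c), $\mathbb Ea^2=p/(p+2)$. The density is largest at zero, where it equals

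$$\frac{\Gamma(p/2+1)}{\sqrt{\pi p}\,\Gamma((p+1)/2)}\le\sqrt{\frac{p+1}{2\pi p}}\le\frac12.$$

Here we used $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$. ∎

### 2.2 Batch tests

**Definition 1 (Batch test).** A *batch test* assigns to each finite set of samples $B$ a nonempty compact convex set $K(B)\subseteq[0,1]^B$ with two properties.

1. *Downward closure.* If $w\in K(B)$ and $0\le w'\le w$, then $w'\in K(B)$.
2. *Consistency.* If $B\subseteq B'$, then $w\in K(B)$ exactly when its extension by zeros lies in $K(B')$.

A batch $B$ *passes* if the all-ones vector lies in $K(B)$. The *capacity* of a set $X$ is $\operatorname{cap}(X)=\max_{w\in K(X)}\sum_iw_i$.

Three examples follow.

- **Spectral test:** $\sum_iw_if_if_i^\top\preceq\Lambda I$. The feature $f_i$ may be the gradient of sample $i$ or its representation under the current model, centered at any public point.
- **Quota test:** each sample has a set of keys, such as its long substrings or the users it concerns. The samples holding any one key may have total weight at most $\tau$.
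- **Hereditary properties:** given any nonempty family of batches closed under taking subsets, let $K(B)$ be the convex hull of the indicators of its members contained in $B$.

Linear optimization is a semidefinite program in the first case and a linear program in the second.

### 2.3 Framework

The aggregator gives each sample a price that depends on its gradient, and computes the largest total price that the test allows. A *price system* is a list $\phi_1,\dots,\phi_J$ of nonnegative, nondecreasing, $1$-Lipschitz functions on $\mathbb R$ whose sum $\phi$ satisfies

$$\phi(a)-\phi(-a)=a.\tag{2}$$

The *default* system has $J=1$ and $\phi(a)=a_+$. Other systems are needed only in Section 4.2.

> **Algorithm 1: FilteredSum**
>
> **Input:** Batch $B$, gradients $g_i\in\mathbb R^d$ of norm at most $C$, batch test $K$, price system, repetition count $N$.
>
> 1. Set $p=d+1$ and form the unit vectors $u_i=\big(g_i/C,\sqrt{1-\|g_i\|^2/C^2}\big)$.
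> 2. Draw $N$ independent uniformly random orthonormal bases of $\mathbb R^p$. Scale their vectors by $\sqrt p$ to obtain a frame $z_1,\dots,z_r$, where $r=Np$.
> 3. At each $z=\pm z_l$, compute
> $$V_B(z)=\sum_{j=1}^J\ \max_{w\in K(B)}\ \sum_{i\in B}w_i\,\phi_j(\langle z,u_i\rangle).$$
> 4. With $H_B(z)=V_B(z)-V_B(-z)$, return as $A(B)$ the first $d$ coordinates of $\frac Cr\sum_lH_B(z_l)z_l$.

**Theorem 1.** *For every batch test and every batch $B$, Algorithm 1 with the default prices has the following properties.*

1. *For every draw of the frame, (1) holds, and $A(B)=\sum_{i\in B}g_i$ if $B$ passes.*
2. *There are weights $w\in[0,1]^B$ with $\mathbb EA(B)=\sum_{i\in B}w_ig_i$ and $w/2\in K(B)$.*
3. *For every passing $G\subseteq B$, with $k=|B\setminus G|$,*
$$\sum_{i\in G}(1-w_i)^2\le2k\qquad\text{and}\qquad\mathbb E\|A(B)-\mathbb EA(B)\|^2\le\frac{C^2k^2}N.$$

*The algorithm solves $2N(d+1)$ linear optimization problems over $K(B)$.*

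We work in exact arithmetic, but approximate solvers suffice. If each value in Step 3 has error at most $\beta$, then Lemma 1(a) bounds the output error by $2C\beta$. Dividing the output by $1+4\beta$ restores (1). For the spectral and quota tests, the running time is polynomial in the input size, $N$ and $\log(1/\beta)$.

**Design rationale.** One new sample can change the optimal *solution* of a packing problem completely. It can change the optimal *value* only by its own price. Algorithm 1 uses only values, which gives privacy. The divergence theorem then turns the average of these values into an average of optimal solutions, which gives the filtering guarantee.

## 3 Privacy of Filtering via Batch Tests

### 3.1 Analysis

We first bound the effect of new samples on an optimal value. For nonnegative prices $c_i$, write $\operatorname{val}(B)=\max_{w\in K(B)}\sum_{i\in B}c_iw_i$.

**Lemma 2.** *For disjoint $B$ and $X$, we have $0\le\operatorname{val}(B\cup X)-\operatorname{val}(B)\le\operatorname{val}(X)$.*

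*Proof.* Extending a solution for $B$ by zeros gives the first inequality. For the second, take an optimal $w\in K(B\cup X)$. By downward closure and consistency, its restrictions to $B$ and $X$ lie in $K(B)$ and $K(X)$. ∎

The frame combines these scalar bounds without loss.

**Lemma 3.** *For any price system and any frame, $A(B)=\sum_{i\in B}g_i$ if $B$ passes. For every $B$ and $x\notin B$,*

$$\|A(B\cup\{x\})-A(B)\|^2\le\frac{C^2}r\sum_l\phi\big(|\langle z_l,u_x\rangle|\big)^2.\tag{3}$$

*Proof.* If $B$ passes, the all-ones vector is optimal in Step 3. Then (2) gives $H_B(z)=\langle z,\sum_iu_i\rangle$, and the frame identity gives the first claim.

For the second, let $a=\langle z,u_x\rangle$. Applying Lemma 2 to each $\phi_j$ gives

$$0\le V_{B\cup\{x\}}(z)-V_B(z)\le\phi(a).$$

The same holds at $-z$ with $\phi(-a)$. Hence $H_{B\cup\{x\}}(z)-H_B(z)$ lies in $[-\phi(-a),\phi(a)]$, and its absolute value is at most $\phi(|a|)$. Apply Lemma 1(a). Dropping the last coordinate cannot increase the norm. ∎

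When $\phi(a)=a_+$, the right side of (3) is $\frac{C^2}r\sum_l\langle z_l,u_x\rangle^2=C^2$. This proves part 1 of Theorem 1.

### 3.2 Variants of DP-SGD

We treat several optimizers together. In a *noisy-sum method*, each sample $i$ independently draws a set of steps $P_i\subseteq[T]$, from a law that does not depend on the other samples. A noise sequence $(\xi_1,\dots,\xi_T)$ is drawn independently from any fixed joint law. With $B_t=\{i:t\in P_i\}$, the method releases

$$o_t=\sum_{i\in B_t}g_{t,i}(o_{<t})+\xi_t,\qquad t\in[T].$$

The model is a function of this transcript. The definition covers Poisson subsampling [MTZ19], balls-and-bins sampling [CGH+24], and DP-FTRL with fixed participation [KMS+21].

Call an $(\varepsilon,\delta)$-DP, RDP or $f$-DP guarantee *generic* if it holds for the whole transcript under every choice of functions $g_{t,i}$ of norm at most $C$. The *filtered* method replaces each sum by Algorithm 1 with the default prices. Its test at step $t$ may depend on $o_{<t}$.

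**Corollary 1.** *Every generic guarantee of a noisy-sum method holds, with the same parameters, for its filtered version.*

*Proof.* Fix neighbors $D$ and $D\cup\{x\}$. Condition on all frames and on the sets $P_i$ for $i\in D$, which have the same law under both datasets. Let $B_t$ denote the batches of $D$, and define

$$m_t(o_{<t})=A(B_t),\qquad\Delta_t(o_{<t})=A(B_t\cup\{x\})-A(B_t).$$

By part 1 of Theorem 1, $\|\Delta_t\|\le C$ for every history.

Substitute $\tilde o_t=o_t-m_t(o_{<t})$. This map is the same for both datasets and can be inverted one step at a time. Under $D$ we get $\tilde o_t=\xi_t$. Under $D\cup\{x\}$ we get $\tilde o_t=\mathbf 1[t\in P_x]\Delta_t+\xi_t$. These are the transcripts of the unfiltered method when $x$ has gradient $\Delta_t$ and all other samples have gradient zero.

The generic guarantee therefore holds conditionally. Each of the three privacy notions is preserved when both output laws are mixed over a common random variable, so it holds unconditionally. ∎

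### 3.3 Group privacy

Under the plain sum, the influence of a group can grow linearly with its size. With bounded prices, it is limited by the group's capacity.

**Theorem 2.** *For every batch test and all gradients of norm at most $C$, there is a deterministic aggregator $A^\circ$ that equals $\sum_{i\in B}g_i$ on passing batches and satisfies*

$$\|A^\circ(B\cup X)-A^\circ(B)\|\le C\operatorname{cap}(X)\qquad\text{for all disjoint }B,X.\tag{4}$$

*It has an unbiased estimator that solves $2(d+1)$ linear optimization problems over $K(B)$ and, for every outcome of its randomness, satisfies (4) with an extra factor $\sqrt{\pi/2}$.*

*Proof.* Define $V_B$ and $H_B$ as in Algorithm 1, using the single price function $\mathbf 1[a>0]$. Let $z$ be as in Lemma 1, and set $\kappa=\mathbb E|\langle z,u\rangle|$, which is the same for all unit vectors $u$. Let $A^\circ(B)$ be the first $d$ coordinates of $\frac C\kappa\mathbb E[H_B(z)z]$.

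If $B$ passes, then $H_B(z)=\sum_i\operatorname{sign}\langle z,u_i\rangle$. Rotational symmetry gives $\mathbb E[\operatorname{sign}\langle z,u_i\rangle\,z]=\kappa u_i$, so $A^\circ(B)=\sum_ig_i$.

All prices lie in $[0,1]$, so Lemma 2 gives $|H_{B\cup X}(z)-H_B(z)|\le\operatorname{cap}(X)$. For every unit vector $v$, it follows that

$$\mathbb E\big[(H_{B\cup X}(z)-H_B(z))\langle z,v\rangle\big]\le\kappa\operatorname{cap}(X).$$

This proves (4).

For the estimator, replace the expectation by an average over one scaled random orthonormal basis. Lemma 1(a) bounds its change by $C\operatorname{cap}(X)/\kappa$. A standard Gaussian vector is $z$ times an independent radial factor of mean at most one, so $\kappa\ge\sqrt{2/\pi}$. ∎

The constant in (4) cannot be improved, as a passing group of equal gradients of norm $C$ shows.

For an application, run $T$ full-batch steps with $A^\circ$, the quota test, and noise $\mathcal N(0,\sigma^2C^2I)$. The result is $(\tau\sqrt T/\sigma)$-GDP with respect to removing *all* samples that hold a given key. A string that appears in any number of documents thus gets the guarantee that unfiltered training gives to $\tau$ documents. The keys need not be public.

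## 4 Robustness of the Filtered Sum

### 4.1 From values to weights

We now identify the weights that Algorithm 1 applies implicitly. Let $y$ be as in Lemma 1 and put $a_i=\langle y,u_i\rangle$. Let $w^j(y)$ be the maximizer of $\sum_iw_i\phi_j(a_i)$ over $K(B)$ that has the smallest norm. Define

$$w_i=2\sum_j\mathbb E\big[w_i^j(y)\,\phi_j'(a_i)\big].$$

**Lemma 4.** *For any price system, $\mathbb EA(B)=\sum_iw_ig_i$, with $w\in[0,1]^B$ and $w/(2J)\in K(B)$. Moreover,*

$$1-w_i=2\sum_j\mathbb E\big[(1-w_i^j(y))\,\phi_j'(a_i)\big],\tag{5}$$

*and for every passing $G\subseteq B$, every $j$ and every $y$,*

$$\sum_{i\in G}(1-w_i^j(y))\,\phi_j(a_i)\le\sum_{i\in B\setminus G}\phi_j(a_i).\tag{6}$$

*Proof.* Each $z_l$ is uniform on the sphere. By symmetry and Lemma 1(b),

$$\mathbb E[H_B(z_l)z_l]=2\,\mathbb E[V_B(z_l)z_l]=2\,\mathbb E[\nabla V_B(y)].$$

Let $V^j$ be the $j$th term of $V_B$. It is Lipschitz, so for almost every $y$, both $V^j$ and the functions $\phi_j(\langle\cdot,u_i\rangle)$ are differentiable at $y$. For such a $y$, the function

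$$y'\mapsto V^j(y')-\sum_iw_i^j(y)\,\phi_j(\langle y',u_i\rangle)$$

is nonnegative and vanishes at $y$. Its gradient there is zero, so $\nabla V^j(y)=\sum_iw_i^j(y)\phi_j'(a_i)u_i$. This gives the formula for $\mathbb EA(B)$.

Since $0\le\phi_j'\le1$, downward closure puts the vector $(w_i^j(y)\phi_j'(a_i))_i$ in $K(B)$. The average of these vectors over $y$ and $j$ is $w/(2J)$, which lies in $K(B)$ by convexity.

Differentiating (2) and using the symmetry of $a_i$ gives $2\,\mathbb E\phi'(a_i)=1$. This proves (5), and hence $w_i\le1$. Finally, (6) is the statement that $w^j(y)$ has at least the value of the feasible solution $\mathbf 1_G$. ∎

*Proof of Theorem 1.* Part 1 was proved in Section 3.1, and part 2 is Lemma 4 with $J=1$.

For part 3, set $\chi_i=(1-w_i^1(y))\mathbf 1[a_i>0]\in[0,1]$. By (5), $\mathbb E\chi_i=(1-w_i)/2$. Since $a_i$ has density at most $\frac12$,

$$\mathbb E[a_i\chi_i]=\int_0^\infty\mathbb E\big[\chi_i\mathbf 1[a_i>t]\big]\,dt\ge\int_0^\infty\Big(\mathbb E\chi_i-\frac t2\Big)_+dt=(\mathbb E\chi_i)^2.$$

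Take expectations in (6) and use $\mathbb E(a_i)_+\le\frac12$. This yields $\frac14\sum_{i\in G}(1-w_i)^2\le k/2$.

When $N=1$, applying part 1 a total of $k$ times shows that $A(B)$ is within $Ck$ of the deterministic vector $A(G)=\sum_{i\in G}g_i$. Its variance is therefore at most $C^2k^2$. For general $N$, the output is an average of $N$ independent copies. ∎

### 4.2 Removing less weight

The bound on squared losses suffices for the spectral test. Other price systems control the total weight removed.

**Proposition 1.** *There are price systems with the following guarantees, for every batch test and every passing $G\subseteq B$ with $k=|B\setminus G|$.*

*(a) For any $\gamma>0$: sensitivity at most $(1+\gamma)C$, $\ w/2\in K(B)$, and*
$$\sum_{i\in G}(1-w_i)\le k\sqrt{1+\tfrac1{4\gamma}}.$$

*(b) For any integer $m\ge1$: sensitivity at most $C$, $\ w/(2m+4)\in K(B)$, and*
$$\sum_{i\in G}(1-w_i)\le4(m+1)^2k+2^{1-m}|G|.$$

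*Proof.* (a) Take $J=1$ and $\phi(a)=\frac12(a+\sqrt{a^2+4\gamma})$. Then $\phi(a)^2+\phi(-a)^2=a^2+2\gamma$, so (3) gives sensitivity at most $C\sqrt{1+2\gamma}\le(1+\gamma)C$. Also

$$\phi'(a)=\frac{\phi(a)}{\sqrt{a^2+4\gamma}}\le\frac{\phi(a)}{2\sqrt\gamma},\qquad2\,\mathbb E\phi(a_i)=\mathbb E\sqrt{a_i^2+4\gamma}\le\sqrt{1+4\gamma}.$$

Substitute the first bound into (5), sum over $G$, and apply (6) and the second bound.

(b) Let $\kappa_j(a)=\min\{1,(2^ja_+)^m\}$ for $0\le j\le m$, with $\kappa_{-1}=0$ and $\kappa_{m+1}(a)=\mathbf 1[a>0]$. Use the $m+2$ functions

$$\phi_j(a)=\int_0^a(\kappa_j-\kappa_{j-1}),\qquad0\le j\le m+1.$$

They sum to $a_+$, so Lemmas 3 and 4 give the first two claims.

Fix $j\le m$. The ratio $\phi_j'(a)/a^m$ is nonincreasing for $a>0$, so $\phi_j(a)\ge a\phi_j'(a)/(m+1)$. For $a\le2^{-j-1}$ we have $\phi_j'(a)\le2^{-m}$. Together these give

$$\phi_j'(a)\le(m+1)2^{j+1}\phi_j(a)+2^{-m}\mathbf 1[0<a\le2^{-j-1}].$$

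Next, $\mathbb E\phi_j(a_i)\le2^{-j}$, because $\phi_0(a)\le a_+$ and $\phi_j(a)\le2^{1-j}\mathbf 1[a>0]$ for $j\ge1$. By (6) and Lemma 1(c), index $j$ contributes at most $4(m+1)k+2^{-m-j-1}|G|$ to the sum of (5) over $G$.

The last index has $\phi'_{m+1}(a)\le\mathbf 1[0<a\le2^{-m}]$ and contributes at most $2^{-m}|G|$. Summing the contributions finishes the proof. ∎

For $k\le\eta|B|$ with $\eta\le\frac12$, take $m=\lceil\log_2(1/\eta)\rceil$. Part (b) then removes only $O(\eta\log^2(1/\eta))|B|$ weight from $G$, still at no privacy cost, and enforces the test up to a factor $O(\log(1/\eta))$.

### 4.3 Training on poisoned data

We now apply the spectral test to the clipped gradients, with the default prices.

**Lemma 5.** *Use the test $\sum_iw_ig_ig_i^\top\preceq\Lambda I$. If $G\subseteq B$ passes and $k=|B\setminus G|$, then*

$$\Big\|\mathbb EA(B)-\sum_{i\in G}g_i\Big\|\le\sqrt{8k\Lambda}.$$

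*Proof.* The difference is $\sum_{B\setminus G}w_ig_i-\sum_G(1-w_i)g_i$. By Cauchy–Schwarz, its inner product with a unit vector $v$ is at most

$$\Big(\sum_{B\setminus G}w_i\Big)^{1/2}\Big(\sum_Bw_i\langle v,g_i\rangle^2\Big)^{1/2}+\Big(\sum_G(1-w_i)^2\Big)^{1/2}\Big(\sum_G\langle v,g_i\rangle^2\Big)^{1/2}.$$

By Theorem 1, each term is at most $\sqrt{2k\Lambda}$. ∎

Let $\Theta\subset\mathbb R^d$ be closed and convex with diameter $R$. Consider Poisson-subsampled DP-SGD with rate $q$ and public expected batch size $b=qn\ge1$. We replace its gradient estimate by

$$\hat g_t=\frac{A(B_t)+\xi_t}b,\qquad\xi_t\sim\mathcal N(0,\sigma^2C^2I),$$

using a fresh frame with $N=1$ at each step, and project each iterate onto $\Theta$. By Corollary 1, the usual privacy bound for $(q,\sigma,T)$ holds on all datasets.

**Theorem 3.** *Let $D$ have $n$ samples, and let $G\subseteq D$ satisfy $|D\setminus G|\le\eta n$. Suppose the losses $\ell_i$ for $i\in G$ are convex and differentiable, and that throughout $\Theta$,*

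$$\|\nabla\ell_i\|\le C,\qquad\frac1n\sum_{i\in G}\nabla\ell_i\nabla\ell_i^\top\preceq\nu^2I.$$

*The other samples are arbitrary. Assume that $q=1$ or $b\ge(C/\nu)^2\log_2(dn)$. Use $\Lambda=6b\nu^2$ and step size $R/(M\sqrt T)$, where $M=C\sqrt{1+(1-q)/b+\sigma^2d/b^2}$. Then for $L=\frac1n\sum_{i\in G}\ell_i$, the average iterate satisfies*

$$\mathbb EL(\bar\theta)-\min_\Theta L\le\frac{RM}{\sqrt T}+7R\nu\sqrt\eta+\frac{RC}{n^5}.$$

*Proof.* Condition on $\theta_t$. Since $A(\emptyset)=0$, inequality (1) gives $\|A(B_t)\|\le C|B_t|$. Hence $\mathbb E\|\hat g_t\|^2\le M^2$.

We use the matrix Chernoff bound [Tro12]. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $C^2$, and their expected sum has norm at most $s$. Then their sum has norm above $6s$ with probability at most $d(e/6)^{6s/C^2}$. Taking $s=b\nu^2$, the set $B_t\cap G$ fails the test with probability at most $n^{-6}$. When $q=1$ it never fails.

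If $B_t\cap G$ passes, apply Lemma 5. Otherwise the conditional expectation of $A(B_t)$ is still within $Cn$ of the clean sum, because the weights lie in $[0,1]$. Since $\mathbb E|B_t\setminus G|\le\eta b$, Jensen's inequality gives

$$\|\mathbb E\hat g_t-\nabla L(\theta_t)\|\le\frac{\sqrt{8\eta b\Lambda}+Cn^{-5}}b\le7\nu\sqrt\eta+\frac C{n^5}.$$

Let $\theta^\star$ minimize $L$. Telescoping $\|\theta_t-\theta^\star\|^2$ along the projected updates gives

$$\frac1T\sum_t\mathbb E\langle\hat g_t,\theta_t-\theta^\star\rangle\le\frac{RM}{\sqrt T}.$$

Replacing $\hat g_t$ by $\nabla L(\theta_t)$ costs at most $R$ times the bias. Convexity finishes the proof. ∎

The first term is the standard bound for undefended DP-SGD on clean data, including its constant. With $q=1$ and $\sigma=\sqrt T/\mu$, training is $\mu$-GDP and this term equals $RC\sqrt{1/T+d/(\mu n)^2}$. Clipping alone allows a gradient bias of $\eta C$, which is of order $\eta\nu\sqrt d$ for isotropic gradients.

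The second term is optimal up to a constant when $\eta\le\frac12$ and $\nu\le C\sqrt\eta$, even without privacy. To see this, take linear losses on $[-R/2,R/2]$. Give $\eta n$ samples slope $\nu/\sqrt\eta$, another $\eta n$ the opposite slope, and the rest slope zero. Either group could be the poisoned one. For every output, the two resulting excess losses sum to $R\nu\sqrt\eta$.

## 5 The Privacy Cost of Preprocessing

Algorithm 1 sees the gradients that it will sum. We show that a filter which ignores the learner cannot match it.

A *preprocessing filter* is any randomized map from a finite set $D\subset\mathbb R^d$ to weights $W(D)\in[0,1]^D$. Selecting a subset is a special case. Write $w=\mathbb EW(D)$, with the expectation over the filter's randomness.

**Definition 2.** A preprocessing filter is *$(\lambda,\eta)$-spectral at size $n$* if the following holds. Whenever $|D|=n$ and some $G\subseteq D$ has $|G|\ge(1-\eta)n$ and $\sum_Gx_ix_i^\top\preceq2nI$, we have

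$$\sum_iw_ix_ix_i^\top\preceq\lambda nI\qquad\text{and}\qquad\sum_iw_i\ge\frac n2.$$

For $\psi:\mathbb R^d\to[-1,1]$, consider

$$\mathcal M_\psi(D)=\sum_iW_i(D)\,\psi(x_i)+\mathcal N(0,\sigma^2).$$

This is one full-batch step of DP-SGD on a one-dimensional linear loss. Without the filter it is $(2,1/\sigma^2)$-RDP.

**Theorem 4.** *For every $\lambda\ge1$ and $\eta\in(0,\frac14]$ there are $c,d_0>0$ with the following property. Let $d\ge d_0$, $10d\le n\le e^d$ and $\sigma>0$. For every preprocessing filter that is $(\lambda,\eta)$-spectral at size $n$, there is a $\psi$ such that $\mathcal M_\psi$ is not $(2,\rho)$-RDP, where*

$$\rho=c\min\Big\{\frac{d^2}{n^2},\ \frac d{\sigma^2\log n}\Big\}.$$

*Proof.* Implied constants may depend on $\lambda$ and $\eta$, and $o(1)$ refers to $d\to\infty$.

**The instance.** Set $h=16\sqrt{\lambda/\eta}$ and draw $v\sim\mathcal N(0,I/d)$. Let $x_i=s_iv+\zeta_i$ for independent $\zeta_i\sim\mathcal N(0,I)$. Independently, each index is

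- an *inlier*, with $s_i=0$, with probability $1-\eta/2$;
- an *outlier*, with $s_i=h$, with probability $\eta/4$;
- a *probe*, with $s_i$ uniform on $[0,h]$, with probability $\eta/4$.

Let $\pi_i$ indicate that $i$ is a probe, and let $Z$ be the matrix with rows $\zeta_i$. We use the standard estimate $\Pr[\|Z\|>\sqrt n+\sqrt d+t]\le e^{-t^2/2}$. It gives $\mathbb E\|Z\|^2=O(n)$. It also shows that with probability $1-o(1)$, the inliers form a set $G$ as in Definition 2.

**Weights must decrease along $v$.** Let $f(s)=\frac1n\sum_i\mathbb E[w_i\mid s_i=s]$. The lower bound on total weight gives

$$f(0)\ge\tfrac12-\tfrac\eta2-o(1)\ge\tfrac13.$$

Under the spectral bound, the points with $\langle x_i,v\rangle\ge h\|v\|/2$ have total weight at most $4\lambda n/h^2=\eta n/64$. An outlier is such a point with probability at least $0.99$. Hence

$$f(h)\le\tfrac1{16}+0.01+o(1)\le\tfrac1{12}.$$

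Differentiating the Gaussian density of $x_i$ gives $f'(s)=\frac1n\sum_i\mathbb E[w_i\langle\zeta_i,v\rangle\mid s_i=s]$. Integrating over $[0,h]$,

$$\frac1n\sum_i\mathbb E[\pi_iw_i\langle\zeta_i,v\rangle]=\frac\eta{4h}\big(f(h)-f(0)\big)\le-\frac\eta{16h}.\tag{7}$$

**Weights must depend on the other samples.** Condition on all points, all types and all $s_j$, which fixes $w$. Then $v$ is Gaussian, and the gradient of its log-density is $\sum_js_j\zeta_j-dv$. As a function of $v$, the vector $\zeta_i=x_i-s_iv$ has divergence $-s_id$. By integration by parts, the conditional expectation of $\langle\zeta_i,\sum_js_j\zeta_j-dv\rangle$ is $s_id$.

Put $q_{ij}=\pi_is_j\langle\zeta_i,\zeta_j\rangle/\sqrt d$ for $i\ne j$. Multiplying the last identity by $\pi_iw_i/\sqrt d$ and separating the term $j=i$ gives

$$\sum_{j\ne i}\mathbb E[w_iq_{ij}]=\sqrt d\;\mathbb E[\pi_iw_i\langle\zeta_i,v\rangle]+\frac1{\sqrt d}\,\mathbb E\big[\pi_iw_is_i(d-\|\zeta_i\|^2)\big].$$

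The final term is at most $h\sqrt2$.

Now let $j$ be uniform in $[n]$, and define

$$Q=\sum_{i\ne j}W_i(D)\,q_{ij},\qquad Q^-=\sum_{i\ne j}W_i(D\setminus\{x_j\})\,q_{ij}.$$

Averaging the identity over $i$ and applying (7) gives $\mathbb EQ\le-\Omega(\sqrt d)$. In $Q^-$, the vector $\zeta_j$ is independent of everything else. Therefore

$$\mathbb EQ^-=0,\qquad\mathbb E(Q^-)^2\le\frac{h^2}d\,n\,\mathbb E\|Z\|^2=O(n^2/d).$$

**The audit.** Since $\log n\le d$, Bernstein's inequality gives a threshold $S=O(\sqrt{\log n})$ such that all $|q_{ij}|\le S$, except with probability $n^{-20}$. Let $\psi(x_i)$ be $q_{ij}/S$ clipped to $[-1,1]$ for $i\ne j$, and let $\psi$ vanish elsewhere. This is well defined because the points are almost surely distinct. The fourth moment of $\sum_{i\neq j}|q_{ij}|$ is $O(n^4)$, so clipping changes $Q$ and $Q^-$ by $o(1)$ in $L^2$.

Suppose that every $\mathcal M_\psi$ is $(2,\rho)$-RDP. Condition on the instance and on $j$, which fixes $\psi$. Let $Y=S\mathcal M_\psi(D)$ and $Y^-=S\mathcal M_\psi(D\setminus\{x_j\})$. The $\chi^2$-divergence of the first law from the second is at most $e^\rho-1$. By Cauchy–Schwarz,

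$$(\mathbb EY-\mathbb EY^-)^2\le(e^\rho-1)\,\mathbb E(Y^-)^2.$$

Average over the instance and $j$, using Jensen's inequality on the left. This gives

$$\Omega(d)\le(e^\rho-1)\cdot O\big(n^2/d+\sigma^2\log n\big).$$

For $c\le1$ we have $\rho\le1$, and so $e^\rho-1\le2\rho$. The right side is then $O(cd)$, a contradiction for small enough $c$. ∎

A filter that sends neighboring datasets to equal or neighboring subsets would make every $\mathcal M_\psi$ satisfy $(2,1/\sigma^2)$-RDP. Taking $\sigma$ large in Theorem 4 rules out such a spectral filter once $d\ge c^{-1}\log n$.

By contrast, fix $\psi$ first. Apply Theorem 1 with gradients $\psi(x_i)$ and the test $\sum_iw_ix_ix_i^\top\preceq2nI$. For $\eta\le\frac1{16}$, the resulting weights satisfy Definition 2 with $\lambda=4$, since $\sum_iw_i\ge(1-\eta-\sqrt{2\eta})n\ge n/2$. The weighted sum has sensitivity at most one, so $\mathcal M_\psi$ remains $(2,1/\sigma^2)$-RDP. Thus every bounded sum has a lossless spectral filter, although no single filter is lossless for all of them.
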